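# WHEN DOES UNIQUE SOLVABILITY MAKE THE STATIONARY POINTS OF THE IMPLICIT LAGRANGIAN GLOBAL SOLUTIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For complementarity problems on the nonnegative orthant, a stationary point of the implicit Lagrangian is a solution if the Jacobian at that point is a P-matrix. Facchinei and Kanzow showed that this remains true when the variables are constrained to the orthant. We study both facts on other cones. For every symmetric cone, possibly with additional free variables, we prove that an unconstrained stationary point is a solution whenever the Jacobian there has the globally uniquely solvable (GUS) property, and that no weaker condition on the Jacobian alone suffices. The main step is to show that on these cones the GUS property is invariant under transposition. Both statements fail for a four-dimensional cone arbitrarily close to the second-order cone. For the constrained reformulation we classify the closed convex cones with nonempty interior on which the GUS property makes every KKT-point a solution. They are the orthogonal sums of a subspace and a simplicial cone whose generators form no acute angle. Finally, on a symmetric cone and for all matrices outside a proper algebraic set, the implicit Lagrangian is free of spurious stationary points for every right-hand side as soon as some smooth merit function with bounded level sets is.

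**Key words:** Complementarity problems, implicit Lagrangian, stationary points, symmetric cones, GUS property, Smith theory.

## 1 Introduction

Let $K$ be a closed convex cone in a Euclidean space $E$, let $K^*$ be its dual cone, and let $F:E\to E$ be continuously differentiable. The *complementarity problem* CP($F$) asks for a point with

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0 .$$

For $F(x)=Ax+q$ we write LCP($A,q$). The linear map $A$ has the *GUS property* if LCP($A,q$) has exactly one solution for every $q$. On the orthant the GUS maps are the P-matrices [5].

Let $w^+$ be the projection of $w$ onto $K$, and put $w^-:=w^+-w$. For a fixed $\alpha>1$, the *implicit Lagrangian* of Mangasarian and Solodov [20] is $M(x):=\varphi(x,F(x))$, where

$$\varphi(a,b):=\langle a,b\rangle+\frac1{2\alpha}\Big(\|(a-\alpha b)^+\|^2-\|a\|^2+\|(\alpha a-b)^-\|^2-\|b\|^2\Big).$$

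It is continuously differentiable and nonnegative, and its zeros are the solutions of CP($F$) [20, 22]. This leads to the reformulations

$$\min_{x\in E}M(x) \tag{1}$$

and

$$\min_{x\in K}M(x). \tag{2}$$

We call a stationary point of (1), or a KKT-point of (2), *spurious* if it does not solve CP($F$). Descent methods can stop at such points, so one wants to know which Jacobians exclude them.

On the orthant, Yamashita and Fukushima [27] showed that positive definiteness suffices for (1), and Jiang [16] weakened this to the P-property. Facchinei and Kanzow [6] gave a necessary and sufficient regularity condition on the point, and found that the same condition governs (2); see also Solodov [25].

For nonpolyhedral cones less is known. There are necessary and sufficient conditions involving the point $x$ and the value $F(x)$; see Facchinei and Pang [7, Section 10.3], Kong, Tunçel and Xiu [17], and Li, Meng and Yang [18]. The conditions on the Jacobian alone that we know from the merit function literature are positive definiteness [22, 26, 28] and its blockwise version, the Cartesian P-property [4]. On the semidefinite cone these coincide.

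The GUS class, studied by Gowda and his coauthors [11–14], is much larger. On the semidefinite cone it contains $X\mapsto CXC^T$ for every positive definite, not necessarily symmetric, matrix $C$ (see [12]), and this map need not be monotone. Our main result shows that the GUS class is exactly the right one.

**Main Theorem.** *Let $K$ be the product of a symmetric cone and $\mathbb R^m$, $m\ge0$. For a linear map $A$ the following are equivalent.*

*(a) $A$ has the GUS property.*

*(b) $A^T$ has the GUS property.*

*(c) For every $F$, every stationary point $x$ of $M$ with $F'(x)=A$ solves CP($F$).*

*(d) For every $q$, the implicit Lagrangian of LCP($A,q$) has no spurious stationary point.*

This covers all products of semidefinite cones, second-order cones, orthants and free variables. The equivalence of (b), (c) and (d) is elementary and holds for every cone. The substance lies in the equivalence of (a) and (b). For polyhedral cones it follows from Robinson's determinant criterion [23], and for a single second-order cone the GUS maps were described explicitly by Yang and Yuan [29]. We do not know of an earlier proof for the semidefinite cone. There the GUS class is not open [11], so the theory of strong regularity, including the recent results of Ma and Sun [19], does not cover it. Our proof combines a normal form in Euclidean Jordan algebras with Smith's theorem on fixed points of involutions.

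Section 2 collects the tools and Section 3 proves the Main Theorem. Section 4 shows that it fails for a cone in $\mathbb R^4$. Section 5 classifies the cones with nonempty interior to which the result of [6] on problem (2) extends. Section 6 compares the implicit Lagrangian, on symmetric cones, with arbitrary smooth merit functions having bounded level sets.

As for notation, $A^T$ is the adjoint of $A$ and $I$ is the identity. We also write $\Pi w$ for $w^+$. For real $t$ we put $t_\pm:=\max\{\pm t,0\}$.

## 2 Preliminaries

The set of complementary pairs is

$$\Lambda:=\{(z,y)\in K\times K^*:\ \langle z,y\rangle=0\}.$$

By Moreau's decomposition, $w\mapsto(w^+,w^-)$ is a homeomorphism of $E$ onto $\Lambda$, with inverse $(z,y)\mapsto z-y$. We use the normal map

$$\Phi_A(w):=Aw^+-w^-=w+(A-I)\Pi w .$$

Its fibre over $-q$ is homeomorphic, under $\Pi$, to the solution set of LCP($A,q$).

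**Definition 2.1** *A* secant *is a pair $(v,u)=(z-z',\,y-y')$ with $(z,y),(z',y')\in\Lambda$.*

**Lemma 2.2** *(a) $A$ has the GUS property if and only if there is no secant $(v,u)$ with $v\neq0$ and $Av=u$. In that case $\Phi_A$ is a homeomorphism of $E$.*

*(b) For invertible $T$, the map $A$ has the GUS property on $K$ if and only if $T^{-T}AT^{-1}$ has it on $TK$.*

**Proof.** The condition in (a) says that $\Phi_A$ is injective. If it is, invariance of domain shows that $\Phi_A$ is an open map. Its range is then an open cone containing $0$, hence all of $E$. Part (b) follows from the substitution $(z,y)\mapsto(Tz,T^{-T}y)$. □

With $(a,b)\in E\times E$ we associate two complementary pairs,

$$(z_1,y_1):=\big(\tfrac1\alpha(\alpha a-b)^+,\ (\alpha a-b)^-\big),\qquad (z_2,y_2):=\big((a-\alpha b)^+,\ \tfrac1\alpha(a-\alpha b)^-\big).$$

They are the only elements of $\Lambda$ satisfying

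$$\alpha a-b=\alpha z_1-y_1,\qquad a-\alpha b=z_2-\alpha y_2. \tag{3}$$

**Lemma 2.3** *This correspondence is a bijection of $E\times E$ onto $\Lambda\times\Lambda$. The two pairs coincide if and only if $(a,b)\in\Lambda$. For $(a,b)=(x,F(x))$,*

$$\nabla M(x)=F'(x)^T(z_1-z_2)-(y_1-y_2). \tag{4}$$

**Proof.** Since $\alpha>1$, system (3) determines $(a,b)$ uniquely. Both pairs equal $(z,y)$ exactly when $(a,b)=(z,y)$. The gradients of $\frac12\|w^+\|^2$ and $\frac12\|w^-\|^2$ are $w^+$ and $-w^-$. Hence $\nabla_a\varphi=y_2-y_1$ and $\nabla_b\varphi=z_1-z_2$, which gives (4). □

We next recall some facts from Faraut and Korányi [8, Chapters III, IV and VI]. A *symmetric cone* is the cone of squares $V_+$ of a Euclidean Jordan algebra $(V,\circ)$ with unit $e$. It is self-dual, so the group $G$ of linear maps $T$ with $TV_+=V_+$ is closed under transposition.

* **(J1)** Every element is *diagonal* in some Jordan frame $c_1,\dots,c_r$, that is, a linear combination of the $c_i$. If $z,y\in V_+$ and $\langle z,y\rangle=0$, then $z\circ y=0$.
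* **(J2)** Orthogonal idempotents $e_1,\dots,e_k$ with sum $e$ give an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. Write $V_{ji}=V_{ij}$. Then $V_{ij}\circ V_{jl}\subset V_{il}$ for $i\ne l$, and spaces with disjoint index sets have product zero. Each $V_{ii}$ is a subalgebra. The set $V_+\cap V_{ii}$ is a face of $V_+$ and is the orthogonal projection of $V_+$ onto $V_{ii}$. For a Jordan frame, $V_{ii}=\mathbb Rc_i$.
* **(J3)** If $d=\sum d_ic_i$ with all $d_i\ne0$, the quadratic representation $P(d)$ belongs to $G$ and acts on $V_{ij}$ as multiplication by $d_id_j$.
* **(J4)** Let $c$ be an idempotent, and let $V_1,V_{1/2},V_0$ be the eigenspaces of multiplication by $c$. For $\xi\in V_{1/2}$, the Frobenius transformation $\tau(\xi)\in G$ maps $x_1+x_{1/2}+x_0$ to the element with components
$$x_1,\qquad 2\xi\circ x_1+x_{1/2},\qquad 2(e-c)\circ\big(\xi\circ(\xi\circ x_1+x_{1/2})\big)+x_0 .$$

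Finally we need two theorems from topology. A space is *acyclic* if it has the $\mathbb Z_2$-homology of a point; in particular it is nonempty.

**Theorem 2.4** (Smith; see [3, Chapter III]) *If an acyclic open subset of a Euclidean space is invariant under an affine involution, then the set of its points fixed by the involution is acyclic.*

**Theorem 2.5** (Hardt; see [2, Theorem 9.3.2]) *The target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is a trivial fibration over each part.*

## 3 Unconstrained Stationary Points

Formula (4) says that $x$ is stationary exactly when $(z_1,y_1)$ and $(z_2,y_2)$ solve one and the same linear problem with matrix $F'(x)^T$. This gives the elementary part of the Main Theorem.

**Proposition 3.1** *For every closed convex cone, statements (b), (c) and (d) of the Main Theorem are equivalent.*

**Proof.** Assume (b), and let $x$ be stationary with $F'(x)=A$. By (4) and Lemma 2.2 the two pairs coincide, so $x$ is a solution. Thus (b) implies (c), and clearly (c) implies (d).

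If (b) fails, there are distinct pairs in $\Lambda$ with $A^T(z_1-z_2)=y_1-y_2$. Determine $(a,b)$ from (3) and put $q:=b-Aa$. By Lemma 2.3, $a$ is a spurious stationary point for LCP($A,q$). □

To pass from $A$ to $A^T$ we need two lemmas. The first step in the proof of Lemma 3.2 is a Jordan-algebraic form of the balancing of two semidefinite Gramians [30]. For interior points it amounts to the scaling of Nesterov and Todd [21].

**Lemma 3.2** *Let $(v,u)$ be a secant of a symmetric cone. There are $T\in G$ and a Jordan frame such that*

$$Tv=\sum_i v_ic_i,\qquad T^{-T}u=\sum_i u_ic_i,$$

*and for each $i$ either $u_i=0$, or $v_i=0$, or $u_i=-v_i$.*

**Proof.** Write $(v,u)=(z-z',y-y')$ as in Definition 2.1, and put $a:=z+z'$ and $b:=y+y'$. To apply $T\in G$ will mean applying $T$ to $z,z'$ and $T^{-T}$ to $y,y'$. This preserves $\Lambda$.

*Step 1: we make $a$ and $b$ diagonal.* Let $c$ be the sum of the spectral idempotents of $a$ with positive eigenvalue, and decompose $b=b_1+b_{1/2}+b_0$ as in (J4). If $\xi\in V_{1/2}$ and $\xi\circ b_1=0$, then for all real $\lambda$

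$$0\le\langle e-c,\tau(\lambda\xi)b\rangle=\lambda\langle\xi,b_{1/2}\rangle+\langle e-c,b_0\rangle .$$

So $b_{1/2}$ is orthogonal to the kernel of the self-adjoint map $\xi\mapsto\xi\circ b_1$ of $V_{1/2}$. We can therefore solve $2\xi\circ b_1=-b_{1/2}$.

Since $\tau(\xi)$ does not change $V_1$-components, its transpose fixes $V_1$ pointwise. Applying $T=\tau(\xi)^{-T}$ thus leaves $a$ unchanged and makes $b_{1/2}=0$. Next apply $P(a^{-1/2}+e-c)$, with the root taken in $V_1$. This gives $a=c$ and keeps $b$ in $V_1\oplus V_0$.

Spectral decompositions in the subalgebras $V_1$ and $V_0$ now give a frame in which $a=\sum a_ic_i$ and $b=\sum\beta_ic_i$. By (J3) we may rescale so that $a_i=\beta_i$ whenever both are positive.

*Step 2: we identify the four vectors.* Let $e_1,e_2,e_3,e_4$ be the sums of the $c_i$ with, respectively, $a_i=\beta_i>0$, $a_i>0=\beta_i$, $a_i=0<\beta_i$ and $a_i=\beta_i=0$. We use their Peirce decomposition. The elements $a$ and $b$ have the same $V_{11}$-component $h$. By the face property in (J2),

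$$z,z'\in V_{11}\oplus V_{12}\oplus V_{22},\qquad y,y'\in V_{11}\oplus V_{13}\oplus V_{33}.$$

The $V_{12}$-components of $z\circ y=0$ and $z'\circ y'=0$ read $z_{12}\circ y_{11}=0$ and $z'_{12}\circ y'_{11}=0$. Since $z'_{12}=-z_{12}$, we get $z_{12}\circ h=0$. Multiplication by $h$ is positive definite on $V_{12}$, so $z_{12}=z'_{12}=0$. In the same way $y_{13}=y'_{13}=0$.

From $z_{11}+z'_{11}=h=y_{11}+y'_{11}$ we obtain

$$z_{11}-y_{11}=y'_{11}-z'_{11}.$$

Each side is a difference of orthogonal elements of $V_+$. Uniqueness of Moreau's decomposition gives $z_{11}=y'_{11}$ and $y_{11}=z'_{11}$. Hence $v=v_{11}+v_{22}$ and $u=-v_{11}+u_{33}$. Spectral decompositions in the four subalgebras $V_{ii}$ give the required frame. □

**Lemma 3.3** *Let $\Phi$ be a semialgebraic homeomorphism of $E$, let $v\ne0$, and put $\ell:=\langle v,\Phi(\cdot)\rangle$. If $\ell(p)=0$, then for all small $\varepsilon>0$ the set*

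$$\Omega_\varepsilon:=\{w:\ \|w-p\|<\varepsilon,\ \ell(w)>0\}$$

*is nonempty and contractible.*

**Proof.** By Theorem 2.5, the function $\|\cdot-p\|$ on $\{\ell>0\}$ is a trivial fibration over some interval $(0,\varepsilon_0)$. So the inclusion $\Omega_{\varepsilon'}\subset\Omega_\varepsilon$ is a homotopy equivalence whenever $0<\varepsilon'<\varepsilon\le\varepsilon_0$.

Fix $\varepsilon$. Intersect a small ball about $\Phi(p)$ with the half-space $\langle v,\cdot\rangle>0$. The preimage of this half-ball under $\Phi$ is nonempty and contractible, lies in $\Omega_\varepsilon$, and contains some $\Omega_{\varepsilon'}$. The homotopy equivalence is therefore null-homotopic. □

**Theorem 3.4** *Let $K=V_+\times\mathbb R^m$ with $V_+$ a symmetric cone. If $A$ has the GUS property, so does $A^T$.*

**Proof.** Suppose that there is a secant $(v,u)$ with $v\ne0$ and $A^Tv=u$. Since $K^*=V_+\times\{0\}$, the $\mathbb R^m$-component of $u$ is zero. By Lemma 2.2(b), we may assume that the $V$-components of $v$ and $u$ already have the form given in Lemma 3.2. Consider

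$$\ell(w):=\langle v,\Phi_A(w)\rangle=\langle u,w^+\rangle-\langle v,w^-\rangle. \tag{5}$$

On the subspace $D:=\operatorname{span}\{c_1,\dots,c_r\}\times\mathbb R^m$ we have

$$\ell\Big(\sum_i t_ic_i,\ w_0\Big)=\sum_i\|c_i\|^2\big(u_i(t_i)_+-v_i(t_i)_-\big).$$

Let $J:=\{i:\ u_i=-v_i\neq0\}$, and define $p:=(\sum p_ic_i,0)$ by

$$p_i:=\begin{cases}\ \ \,0&\text{if } i\in J,\\ \ \ \,1&\text{if } u_i=0,\\ -1&\text{if } v_i=0\ne u_i.\end{cases}$$

Near $p$ the terms with $i\notin J$ vanish, so that

$$\ell=\sum_{i\in J}\|c_i\|^2u_i|t_i|\qquad\text{on a neighbourhood of } p \text{ in } D. \tag{6}$$

In particular $\ell(p)=0$. The cone $K$ is semialgebraic, so $\Phi_A$ is a semialgebraic homeomorphism. By Lemma 3.3, $\Omega_\varepsilon$ is acyclic for small $\varepsilon$.

Let $\sigma_i:=P(e-2c_i)$, extended by the identity on $\mathbb R^m$. By (J3), these are commuting orthogonal involutions that preserve $K$, and their common fixed space is $D$. They commute with $w\mapsto w^\pm$ and fix $v$, $u$ and $p$. By (5) they leave $\Omega_\varepsilon$ invariant. Applying Theorem 2.4 to $\sigma_1,\dots,\sigma_r$ in turn shows that $\Omega_\varepsilon\cap D$ is acyclic.

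By (6), for small $\varepsilon$ the set $\Omega_\varepsilon\cap D$ is invariant under one more involution, $w\mapsto2p-w$. By Theorem 2.4 it contains a fixed point of this map. The only fixed point is $p$, and $p\notin\Omega_\varepsilon$. This is a contradiction. □

Theorem 3.4, applied to $A$ and to $A^T$, and Proposition 3.1 together prove the Main Theorem.

## 4 A Nonsymmetric Cone

Since the Main Theorem holds for symmetric cones and for polyhedral cones, one might expect it to hold for all cones. It does not.

**Theorem 4.1** *There are a pointed closed convex cone $K\subset\mathbb R^4$, with nonempty interior and with $C^2$ boundary away from the origin, and a matrix $A$ with the GUS property on $K$, such that $A^T$ lacks this property. Consequently, for some $q$ the implicit Lagrangian of LCP($A,q$) has a spurious stationary point. The cone can be chosen arbitrarily close to the second-order cone, in the Hausdorff distance of the intersections with the unit ball.*

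**Proof.** We arrange that the Jacobian determinant of $\Phi_A$ vanishes only on the cone over an arc. The map $\Phi_{A^T}$ will collapse that arc, while $\Phi_A$ will not.

Write points as $(t,z,s)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Put $A:=B^T$, where

$$B(t,z,s):=(2t-s,\ B_0z,\ t+2s),\qquad B_0:=\begin{pmatrix}-1&4\\0&-5\end{pmatrix}.$$

Also put

$$H_\theta:=\begin{pmatrix}1&-\theta\\-\theta&5\end{pmatrix},\qquad Q(z):=\tfrac12z^TH_2z=-\tfrac12z^TB_0z .$$

Let $f\in C^2(\mathbb R^2)$ have a positive definite Hessian and equal $Q$ outside a bounded set. Let $K$ be the closed cone generated by the points $(1,\zeta,s)$ with $s\ge f(\zeta)$. For $f=Q$ this is

$$K_Q=\{ts\ge Q(z),\ t\geq 0,\ s\ge0\},$$

a linear image of the second-order cone. The cone $K$ agrees with $K_Q$ near its only ray with $t=0$, so it has the stated smoothness. Our $f$ will be uniformly as close to $Q$ as we wish. The last assertion of the theorem then follows from Lemma 2.2(b).

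*Step 1: the Jacobian.* On $K$ we have $\Phi_A=A$, with $\det A=25$, and on $-K^*$ we have $\Phi_A=I$. At any other point $w$, both $x=w^+$ and $y=w^-$ are nonzero and $\Pi$ is $C^1$ near $w$. Its derivative annihilates $y$ and equals $(I+W)^{-1}$ on $y^\perp$, where $W$ is $\|y\|$ times the positive semidefinite shape operator of $\partial K$ at $x$. Thus $\det\Phi_A'(w)$ has the sign of the determinant of the bilinear form $B+W$ on $y^\perp$.

Suppose first that $K$ agrees with $K_Q$ near $x=(t,z,s)$. Put $R(t,z,s):=(s,-H_2z,t)$. Then $y=\nu Rx$ with $\nu>0$, and $W=-\nu R$ as a form on $y^\perp$. The determinant is a positive multiple of

$$(Rx)^T\operatorname{adj}(B-\nu R)\,Rx=2(\nu^2-2\nu+5)(t-s)^2+2(\nu^2+6\nu+5)\,ts>0. \tag{7}$$

In general, for $t>0$, write $p=\nabla f(\zeta)$, $H=\nabla^2f(\zeta)$ and

$$x=t\,(1,\zeta,f),\qquad y=\nu t\,(\zeta^Tp-f,\,-p,\,1),\qquad\nu>0. \tag{8}$$

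In the basis $(1,\zeta,f)$, $(0,1,0,p_1)$, $(0,0,1,p_2)$ of $y^\perp$, the determinant is

$$\Delta=\det\begin{pmatrix}\omega&r^T\\ n&Z\end{pmatrix}=\omega\det Z-r^T\operatorname{adj}(Z)\,n, \tag{9}$$

where

$$\begin{aligned}\omega&=2+2f^2-2Q(\zeta),& r&=B_0^T\zeta+(2f-1)p,\\ n&=B_0\zeta+(1+2f)p,& Z&=B_0+2pp^T+\nu H .\end{aligned}$$

*Step 2: choice of $f$.* Fix odd, compactly supported $C^2$ functions $k_1,k_2$ with the following properties:

* $k_1(\tau)=\tau-(\tau-1)_+^3$ near $[0,1]$, and $|k_1'|<1$ outside $[-1,1]$;
* $k_2(\tau)=\tau-\tau^3$ near $0$, and $|k_2'(\tau)|<1$ for $\tau\ne0$.

Let $S$ be a closed square whose interior contains the support of $k_1(\xi_1)k_2(\xi_2)$. For small $\eta>0$ put

$$g(\xi):=\tfrac12(\xi_1^2+5\xi_2^2)-\theta(\|\xi\|)\,\xi_1\xi_2+\eta\,k_1(\xi_1)k_2(\xi_2).$$

Here $\theta$ is smooth with values in $[\eta,2]$. It equals $\eta$ for $\xi\in S$ and equals $2$ for large $\xi$. We have

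$$\det(B_0+\nu H_\theta)=(5-\theta^2)\nu^2-(10-4\theta)\nu+5,$$

and the discriminant $4\theta(9\theta-20)$ is negative on $[\eta,2]$. If $\theta$ varies slowly enough as a function of $\log\|\xi\|$, then outside $S$ the Hessian of $g$ is uniformly close to $H_\theta$. We can therefore arrange that $\nabla^2g$ is uniformly positive definite on $\mathbb R^2$ and that, for some $\gamma>0$,

$$\det(B_0+\nu\nabla^2g(\xi))\ge\gamma(1+\nu^2)\qquad(\xi\notin S,\ \nu>0). \tag{10}$$

Note that $g\geq 0$, since $g$ and $\nabla g$ vanish at the origin.

Let $\psi(a):=(\sqrt{1+4a}-1)/2$, so that $\psi(a)+\psi(a)^2=a$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $S$. For $0<\delta\le\eta$ define

$$f(\delta\xi):=(1-\chi(\xi))\,\delta^2g(\xi)+\chi(\xi)\,\psi(\delta^2g(\xi)).$$

The difference $\delta^{-2}f(\delta\xi)-g(\xi)$ is $O(\delta^2)$ in the $C^2$ norm. Hence $f$ has a positive definite Hessian for small $\delta$. Moreover $f(\delta\xi)=Q(\delta\xi)$ for $\xi$ outside a closed disc $U\supset S$ that does not depend on $\delta$, and $f-Q=O(\delta^2)$ uniformly.

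*Step 3: the sign of $\Delta$.* Write $\zeta=\delta\xi$. For $\xi\notin U$, positivity follows from (7). For $\xi\in U\setminus S$,

$$\Delta=2\det(B_0+\nu\nabla^2g)+O(\delta^2)(1+\nu^2).$$

By (10), this is positive once $\delta$ is small, for any fixed $\eta$.

Now let $\xi\in S$. In the following estimates the constants do not depend on $\eta$, $\delta$ or $\nu$. Let $d$ be the distance from $\xi$ to the segment $[-1,1]\times\{0\}$, and put

$$\mu:=\eta\,\big(1-k_1'(\xi_1)k_2'(\xi_2)\big),\qquad\sigma:=\nu-1-2f .$$

By the choice of $k_1$ and $k_2$, the quantity $\mu$ lies between two positive constant multiples of $\eta d^2$. The partial derivatives of $g$ satisfy

$$g_{11}=1+O(\eta d),\qquad g_{22}=5+O(\eta d),\qquad g_{12}=-\mu,\qquad g_2=O(d).$$

Differentiating $f+f^2=\delta^2g(\zeta/\delta)$ gives

$$(1+2f)p=\delta\nabla g,\qquad (1+2f)H+2pp^T=\nabla^2g .$$

So the entries of $H$ satisfy $H_{11}=1+O(\eta)$, $H_{22}=5+O(\eta)$ and $H_{12}=O(\eta d)$. Furthermore,

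$$n=\delta(B_0\xi+\nabla g)=\big(O(\delta d),\,O(\delta d^2)\big),\qquad r=O(\delta),\qquad \omega=2+O(\delta^2).$$

The entries of $Z=B_0+\nabla^2g+\sigma H$ are

$$\begin{aligned}Z_{11}&=\sigma+O(\eta|\sigma|+\eta d),& Z_{12}&=4+Z_{21},\\ Z_{21}&=-\mu+O(\eta|\sigma|d),& Z_{22}&=5\sigma+O(\eta|\sigma|+\eta d).\end{aligned}$$

Substitution in (9) yields

$$\Delta=10\sigma^2+8\mu+O(\eta\sigma^2+\eta|\sigma|d+\eta^2d^2)=(10\sigma^2+8\mu)\big(1+O(\sqrt\eta)\big).$$

Fix first $\eta$ and then $\delta$ small enough. Outside $K\cup(-K^*)$, the Jacobian determinant of $\Phi_A$ is then positive, except on the set $\Gamma$ of points $w=x-y$ given by (8) with

$$\zeta=(\zeta_1,0),\qquad|\zeta_1|\le\delta,\qquad\nu=1+2f(\zeta).$$

*Step 4: the two maps on $\Gamma$.* On $\Gamma$ we have $n=0$. Therefore

$$Bx-y=t\,(2+O(\delta^2),\,0,\,0,\,0),\qquad Ax-y=t\,(2+O(\delta^2),\,0,\,4\zeta_1,\,-2).$$

For each $\zeta_1$, a suitable $t$ makes the first vector equal to $(1,0,0,0)$. Thus $A^T=B$ lacks the GUS property. The second vector determines $t$ and $\zeta_1$, so $\Phi_A$ is injective on $\Gamma$.

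*Step 5: $\Phi_A$ is injective.* We have $\langle x,Ax\rangle=2t^2+2s^2-2Q(z)$. This is positive on $K_Q\setminus\{0\}$, and hence on $K\setminus\{0\}$ for small $\delta$. So for every $C$ on the segment from $A$ to $I$, the positively homogeneous map $\Phi_C$ vanishes only at $0$. It follows that $\Phi_A$ is proper and has degree one.

Suppose that the fibre over a point $q$ splits into two nonempty compact parts. Take disjoint bounded open neighbourhoods $U_1,U_2$ of the parts, and a ball $Y$ about $q$ whose preimage lies in $U_1\cup U_2$. The Jacobian determinant is positive almost everywhere. The degree formula for Lipschitz maps [9, Chapter 5] gives

$$\deg(\Phi_A,U_i,q)\operatorname{vol}(Y)=\int_{U_i\cap\Phi_A^{-1}(Y)}\det\Phi_A'>0\qquad(i=1,2).$$

The total degree would be at least two. Hence all fibres are connected.

A fibre has at most one point in each of $K$, $-K^*$ and $\Gamma$. Its other points are isolated, by the inverse function theorem. So every fibre is countable and connected, and therefore has at most one point. By Lemma 2.2, $A$ has the GUS property. Proposition 3.1 supplies the spurious stationary point. □

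## 5 Cone Constrained Reformulation

A point $x$ is a KKT-point of (2) if $(x,\nabla M(x))\in\Lambda$. On the orthant, the P-property excludes spurious points from (2) as well as from (1) [6, Corollary 4.4]. The next theorem shows that very few cones behave in this way. In the pointed case, the cones in (c) are the duals of the isotone projection cones of Isac and Németh [15].

**Theorem 5.1** *Let $K$ be a closed convex cone with nonempty interior, and fix $\alpha>1$. The following are equivalent.*

*(a) For every $F$, each KKT-point $x$ of (2) at which $F'(x)$ has the GUS property solves CP($F$).*

*(b) Problem (2) has no spurious KKT-point when $F(x)=Ax+q$ with $A$ symmetric and positive definite.*

*(c) $K=L+\operatorname{cone}\{g_1,\dots,g_k\}$, where $L$ is a subspace, $g_1,\dots,g_k$ is a basis of $L^\perp$, and $\langle g_i,g_j\rangle\le0$ for $i\ne j$.*

**Proof.** Positive definite maps have the GUS property, so (a) implies (b).

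*(b) implies (c).* Let $L$ be the lineality space of $K$, and let $K_0:=K\cap L^\perp$. This cone is pointed. Let $g$ and $h$ be unit generators of two different exposed rays of $K_0$, exposed by $\hat g,\hat h\in K^*$. Suppose that $\langle g,h\rangle>0$, and fix $0<\varepsilon<\langle g,h\rangle$.

On the unit vectors of $K_0$, the functional $\langle g-\varepsilon h,\cdot\rangle$ is positive near $h$, and $\langle\hat h,\cdot\rangle$ is bounded away from zero elsewhere. So for large $\rho$,

$$y:=g-\varepsilon h+\rho\hat h\in K^* .$$

Let $(a,b)$ correspond, by Lemma 2.3, to the pairs

$$(z_1,y_1)=(\varepsilon h/\alpha,\ \rho\hat h),\qquad (z_2,y_2)=(0,\ y).$$

From (3) we find $(\alpha^2-1)a=\alpha g$. Since $\langle z_1,\hat g\rangle>0$, for large $\lambda$ we have $\langle z_1,\lambda\hat g+y_1-y_2\rangle>0$. There is then a symmetric positive definite $A$ with $Az_1=\lambda\hat g+y_1-y_2$.

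For $F(x)=A(x-a)+b$, formula (4) gives $\nabla M(a)=\lambda\hat g$. So $a$ is a KKT-point. It is spurious, because the two pairs differ. This contradicts (b).

Thus generators of different exposed rays have nonpositive inner products. They are also linearly independent. Indeed, write a linear relation as an equality between two nonnegative combinations with disjoint supports. Their common value has nonpositive squared norm, so it is zero, and pointedness forces all coefficients to vanish. By Straszewicz's theorem [24, Corollary 18.7.1], $K_0$ is the closed conic hull of its exposed rays. This proves (c).

*(c) implies (a).* Let $x$ be a KKT-point at which $A:=F'(x)$ has the GUS property. The cone $K$ is linearly isomorphic to $\mathbb R^k_+\times\mathbb R^m$. So $A^T$ has the GUS property, by Lemma 2.2(b) and Theorem 3.4. Put $y_0:=\nabla M(x)$, and let $(z_1,y_1),(z_2,y_2)$ be the pairs associated with $(x,F(x))$. By (4),

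$$A^Tv=u,\qquad\text{where } v:=z_1-z_2,\quad u:=y_1-y_2+y_0 .$$

Write $w^i$ for the coefficient of $g_i$ in a vector $w$. For $(z,y)\in\Lambda$, the numbers $z^i$ and $\langle y,g_i\rangle$ are nonnegative and have product zero. We claim that

$$x^i=0\ \Longrightarrow\ v^i\le0. \tag{11}$$

The proof is the usual comparison argument for Z-matrices. By (3),

$$d:=y_1-y_2=\alpha(z_1-x)-(z_2-x)/\alpha .$$

If $d^i>0$, then $\alpha z_1^i>(\alpha-1/\alpha)x^i+z_2^i/\alpha\ge0$. Hence $\langle y_1,g_i\rangle=0$ and $\langle d,g_i\rangle\le0$. For $\bar d:=\sum_i(d^i)_+g_i$, this and the sign condition in (c) give

$$0\ge\langle d,\bar d\rangle\ge\|\bar d\|^2 .$$

So $d^i\le0$ for all $i$. When $x^i=0$ this reads $\alpha^2z_1^i\le z_2^i$, which proves (11).

Complementarity gives $v^i\langle y_1-y_2,g_i\rangle\le0$, and (11) gives $v^i\langle y_0,g_i\rangle\le0$. Thus $v^i\langle u,g_i\rangle\le0$ for all $i$, and $u\in L^\perp$. Splitting the numbers $v^i$ and $\langle u,g_i\rangle$ into positive and negative parts shows that $(v,u)$ is a secant. By Lemma 2.2, $v=0$, and so $u=0$.

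It follows that $y_0=-d=(\alpha-1/\alpha)(x-z_1)$. Taking the inner product with $y_0$ gives $\|y_0\|^2\le0$. Hence the two pairs coincide and $x$ is a solution. □

In particular, on any nonpolyhedral cone with nonempty interior, (2) has spurious KKT-points even for some strongly convex quadratic programs. There is another constrained reformulation, which uses the *restricted implicit Lagrangian* [10, 20]

$$N(x):=\langle x,F(x)\rangle+\frac1{2\alpha}\big(\|(x-\alpha F(x))^+\|^2-\|x\|^2\big).$$

On symmetric cones it behaves exactly like (1).

**Corollary 5.2** *Let $K$ be the product of a symmetric cone and $\mathbb R^m$. A KKT-point $x$ of $\min_{x\in K}N(x)$ solves CP($F$) whenever $F'(x)$ has the GUS property. If $A$ lacks this property, then for some $q$ this reformulation of LCP($A,q$) has a KKT-point that is not a solution.*

**Proof.** We have $\nabla N(x)=y_2+F'(x)^T(x-z_2)$. At a KKT-point, $(x-z_2,\nabla N(x)-y_2)$ is a secant. By Theorem 3.4 and Lemma 2.2, $x=z_2=(x-\alpha F(x))^+$, so $x$ is a solution.

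If $A$ lacks the GUS property, so does $A^T$. Take $(x,y),(z_2,y_2)\in\Lambda$ with $x\ne z_2$ and $A^T(x-z_2)=y-y_2$. Choose $q$ so that $x-\alpha(Ax+q)=z_2-\alpha y_2$. Then $\nabla N(x)=y$, and $x$ is a KKT-point but not a solution. □

## 6 Summary and Discussion

On symmetric cones, the GUS property is the exact condition on the Jacobian for problem (1) and for the restricted implicit Lagrangian. On general cones the exact condition for (1) is the GUS property of the transpose, which can be a different condition. Among cones with nonempty interior, problem (2) is safe for all GUS Jacobians only on the cones of Theorem 5.1.

Facchinei and Kanzow [6] end by asking which merit function is preferable, and observe that the implicit Lagrangian needs stronger assumptions than some others. The Main Theorem limits how large this difference can be.

Call $A$ *tractable* if, for every $q$, there is a $C^1$ function $\Psi:E\to[0,\infty)$ with bounded level sets whose zero set and whose set of stationary points both equal the solution set of LCP($A,q$). The function may depend on $A$ and $q$ in any way.

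**Theorem 6.1** *Let $K$ be the product of a symmetric cone and $\mathbb R^m$. Every map with the GUS property is tractable. The tractable maps without the GUS property lie in a proper algebraic subset of the space of linear maps, and none of them is interior to the set of tractable maps. Hence, outside this algebraic set, $A$ is tractable if and only if the implicit Lagrangian of LCP($A,q$) has no spurious stationary point for any $q$.*

**Proof.** If $A$ has the GUS property, take for $\Psi$ the squared distance to the solution.

Let $\mathcal C$ be the set of $A$ for which all fibres of $\Phi_A$ are compact and connected. Every tractable map belongs to $\mathcal C$. Indeed, the zero set of $\Psi$ is compact, and if it were disconnected, the mountain pass theorem [1] would give a stationary point with $\Psi>0$.

By Theorem 2.5 and the Tarski–Seidenberg theorem, $\mathcal C$ is semialgebraic. So $\mathcal C\setminus\operatorname{int}\mathcal C$ lies in a proper algebraic set. It remains to show that every $A\in\operatorname{int}\mathcal C$ has the GUS property.

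Suppose that some fibre of $\Phi_A$ has more than one point. Fix $w_0$ in it, and let $w_1$ be a point of the fibre farthest from $w_0$. Then $\Pi w_0\ne\Pi w_1$. For $w$ near $w_0$ and $w'$ near $w_1$, put $d:=w'-w$ and $v:=\Pi w'-\Pi w\ne0$. The affine space

$$\mathcal A:=\{C:\ \Phi_C(w)=\Phi_C(w')\}=\{C:\ d+(C-I)v=0\}$$

meets $\operatorname{int}\mathcal C$, since it contains the map $A-(d+(A-I)v)v^T/\|v\|^2$, which is close to $A$.

Let $\Pi$ be differentiable at $w$, with derivative $D$. For $\langle a,v\rangle=1$, the map $C=I-da^T$ belongs to $\mathcal A$, and

$$\det\Phi_C'(w)=\det(I+(C-I)D)=\langle a,v-Dd\rangle .$$

If $v\ne Dd$, this determinant is therefore a nonzero polynomial on $\mathcal A$. It is then nonzero at some $C\in\mathcal A\cap\operatorname{int}\mathcal C$. For that $C$, the point $w$ is isolated in a fibre that also contains $w'$, which is impossible. Hence

$$\Pi w'-\Pi w=D(w'-w)$$

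for all $w'$ in a fixed neighbourhood of $w_1$.

Apply this to $w'=w_1$ and to $w'=w_1+\tau(w_1-w)$, with $\tau>0$ small and fixed. By Rademacher's theorem we may let $w\to w_0$, and we obtain

$$\Pi\big(w_1+\tau(w_1-w_0)\big)=\Pi w_1+\tau(\Pi w_1-\Pi w_0).$$

So $w_1+\tau(w_1-w_0)$ lies in the same fibre as $w_0$ and $w_1$. This contradicts the choice of $w_1$. □

The exceptional set has measure zero, but it matters in practice, because monotone problems with nonunique solutions arise naturally. Theorem 6.1 shows that on symmetric cones, and for guarantees that hold for every right-hand side, any advantage of another smooth merit function with bounded level sets is confined to this set.
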